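# Release Failures at a Synapse: Information-Theoretic Thresholds for the Summed Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a more reliable synapse always transmits more information. We use the model of Manwani and Koch (random release, Gamma amplitudes with coefficient of variation $CV_a$, Gaussian noise) and take the summed response to a volley of spikes as the output. In signal estimation, where the signal is the rate of a Poisson neuron, release failures never increase the information. In signal detection, where the stimulus fixes only the distribution of the spike count, the answer has two sharp thresholds. Without post-synaptic noise, information is non-decreasing in the release probability for every code if and only if $CV_a\ge 1/\sqrt2$. With noise, this holds for every doubly stochastic Poisson code above some baseline release rate if and only if $CV_a\ge1$, and the baseline cannot be removed. Below these thresholds, there are codes for which added failures multiply the information by an arbitrarily large factor, although the absolute amounts may be tiny.

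## 1 Introduction

Manwani and Koch (1998, 2001) modeled a cortical synapse as a cascade of random vesicle release, random quantal amplitude and additive noise. For the optimal linear estimator they found that the first two stages inflate shot noise by the factor $(1+CV_a^2)/p$, where $p$ is the release probability. Their lower bound on the information therefore improves with $p$. Does the information itself?

The data processing inequality does not settle this, because failures occur *before* the amplitudes are drawn and added. An observer of the sum does not know its terms, and so has no obvious way to imitate a less reliable synapse by deleting some of them. We show that the answer depends on the coding paradigm and, in a sharp way, on $CV_a$. Manwani and Koch considered the values $CV_a=0.6$ and $CV_a=1$. These fall on opposite sides of both our thresholds.

Previously reported benefits of unreliability involve additional ingredients, such as an energy cost (Levy and Baxter, 2002), efficiency per released vesicle (Goldman, 2004), or balanced excitation and inhibition (Gatys *et al.*, 2015). None of these is present here.

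In the language of Körner and Marton (1977), we ask when the more reliable synapse is *more capable* (Section 3) and when it is *less noisy* (Section 4). The closest earlier results concern counts that are observed exactly. There, information increases with the input scaling (Atar and Weissman, 2012), and both orders have been determined for continuous-time Poisson channels with dark current (Kim *et al.*, 2016). Jiao *et al.* (2017) prove monotonicity for Lévy channels, but their input tilts the jump distribution in a way that makes the sum a sufficient statistic. A firing rate does not act in this way. Makur and Polyanskiy (2018) show by a Boolean example that improving an inner stage of a network can reduce the information transmitted. We know of no earlier determination of either order for the synaptic cascade.

## 2 The Synaptic Channel

Suppose that $N$ spikes arrive and that each independently releases one vesicle with probability $p$. There is no spontaneous release. The vesicles have independent amplitudes with density
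$$g(a)=a^{k-1}e^{-a}/\Gamma(k),\qquad k>0,\qquad CV_a=k^{-1/2}.$$
If $S$ is the sum of the amplitudes, the output is
$$Y_p=S+\sigma Z,$$
where $Z$ is an independent standard Gaussian and $\sigma\ge0$ is fixed. For $\sigma>0$ we write $\gamma$ for the density of $\sigma Z$.

For a synchronous volley, the voltage is $S$ times a fixed EPSP waveform plus white noise. Then $Y_p$ is the matched filter output and is a sufficient statistic. For spikes spread over a window, $Y_p$ represents the time-integrated response. We do not treat the full voltage trace of asynchronous spikes.

A *code* is a joint law of a stimulus $X$ and the count $N$. In a *Poisson code*, $X\to\Lambda\to N$ is a Markov chain and $N$ is Poisson with mean $\Lambda$, which we call the rate. Given $\Lambda$, the number of vesicles is Poisson with mean $m=p\Lambda$. We write $P_m$ for the resulting law of the output and $\langle\cdot\rangle_m$ for averages under it. Logarithms are natural.

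Two functions describe the amplitudes:
$$\varphi(s)=E e^{-sa}=(1+s)^{-k},\qquad \psi(s)=\frac{1-\varphi(s)}{-\varphi'(s)}=\frac{(1+s)^{k+1}-(1+s)}{k}.$$
To compare release probabilities $p$ and $rp$, where $0<r\le1$, define $u_r(s)$ for $s\ge0$ by $1-\varphi(u_r(s))=r(1-\varphi(s))$. Then
$$1+u_r(s)=\frac{1+s}{[r+(1-r)(1+s)^k]^{1/k}},\qquad r\,\partial_r u_r=\psi(u_r),\qquad u_r'(s)=\frac{r}{[r+(1-r)(1+s)^k]^{1+1/k}}. \tag{1}$$
(For $k\le1$ this is the familiar flow of a continuous-state branching process.)

Let $F_s(y)=\exp(-sy-\sigma^2s^2/2)$. Given $N=n$, the mean of $F_s(Y_p)$ is $(1-p+p\varphi(s))^n$. It follows that, for every input law,
$$E F_{u_r(s)}(Y_p)=E F_s(Y_{rp}). \tag{2}$$
We also have
$$\langle F_sF_t\rangle_m=\exp\{m(\varphi(s+t)-1)+\sigma^2st\}. \tag{3}$$

The monotonicity results below are stated for one window. They extend to many windows with independent channel noise and arbitrarily dependent inputs. To see this, change $p$ in one window at a time and use the chain rule. Conditioning on the other outputs alters only the input law of that window.

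## 3 Signal Estimation

Here the signal is the rate $\Lambda$ itself, and performance is measured by $I(\Lambda;Y_p)$.

**Theorem 1.** *For every $k>0$, every $\sigma\ge0$ and every law of $\Lambda$, the information $I(\Lambda;Y_p)$ is non-decreasing in $p$.*

The proof shows that raising $p$ moves the quantiles of the output faster when the rate is higher. This way of comparing experiments is due to Lehmann (1988).

*Proof.* First let $\sigma>0$ and let $\Lambda$ be bounded. Write $w_m$ for the density of $P_m$, and put $\bar w=E\,w_{p\Lambda}$ and $T(x)=\Pr(a>x)$ for $x\ge0$. Since $\partial_mw_m=w_m*g-w_m$, we have
$$m\,\partial_mw_m=-j_m',\qquad j_m=m\,w_m*T,$$
where primes denote derivatives in $y$. Differentiating and integrating by parts gives, with $m=p\Lambda$,
$$p\frac{d}{dp}I(\Lambda;Y_p)=E\int j_m\Big(\frac{w_m'}{w_m}-\frac{\bar w'}{\bar w}\Big)dy=E\,\mathrm{Cov}\Big(\frac{j_m}{w_m},\frac{w_m'}{w_m}\,\Big|\,Y_p\Big). \tag{4}$$

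These operations are justified by bounds that are uniform for bounded $m$. The functions $w_m$, $j_m$ and $j_m'$ decay exponentially in $|y|$. Also $e^{-m}\gamma\le w_m\le\gamma(0)$, and Jensen's inequality gives $(w_m'/w_m)^2\le2\sigma^{-2}\log(\gamma(0)/w_m)$. The same bounds apply to $\bar w$.

Two non-decreasing functions of one variable have non-negative covariance. So it suffices to show that both ratios in (4) are non-decreasing in $m$ at fixed $y$.

Each of the three stages (mean to vesicle count, count to $S$, and $S$ to output) has monotone likelihood ratios. For the second stage we use densities with respect to $\delta_0$ plus Lebesgue measure. This property is preserved under composition (Karlin, 1968). Hence $w_{m'}/w_m$ is non-decreasing in $y$ for $m'>m$, and $w_m'/w_m$ is non-decreasing in $m$. So is the non-negative quantity
$$e_m(y)=E[S\mid Y=y]=y+\sigma^2w_m'(y)/w_m(y).$$

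Singling out one vesicle in the Poisson sum gives $w_me_m=m\,w_m*(ag)$. Therefore
$$\frac{j_m(y)}{w_m(y)}=e_m(y)\,\frac{\int\omega(a)\,a g(a)\,w_m(y-a)\,da}{\int a g(a)\,w_m(y-a)\,da},\qquad \omega(a)=\frac{T(a)}{ag(a)}=\int_1^\infty x^{k-1}e^{-a(x-1)}dx .$$
The function $\omega$ is decreasing. The law proportional to $ag(a)w_m(y-a)$ decreases stochastically with $m$, by the likelihood ratio property. Thus the second factor is also non-decreasing in $m$, and (4) is non-negative.

For unbounded $\Lambda$, condition on $\Lambda\le B$ and let $B\to\infty$. The information converges, by lower semicontinuity and the bound $\Pr(\Lambda\le B)\,I(\Lambda;Y_p\mid\Lambda\le B)\le I(\Lambda;Y_p)$. It also converges as $\sigma\downarrow0$, by lower semicontinuity and data processing. ∎

Some assumption on the amplitudes is needed. Let $\sigma=0$, and let $a=1$ with probability $1-\epsilon$ and $a$ be uniform on $[0,\epsilon^{-2}]$ otherwise. Take the equiprobable rates $\epsilon^{-5/4}(1\pm\epsilon^{1/4})$ and let $\epsilon\to0$.

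At $p=\epsilon^{1/2}$, large quanta are absent with high probability. The two counts differ by many standard deviations, so the information tends to one bit. At $p=1$, the numbers of large quanta have means $\epsilon^{-1/4}\pm1$ and become indistinguishable. A single large quantum hides all the small ones, up to $O(\epsilon^{3/4})$ in total variation. The information therefore tends to zero.

## 4 Signal Detection

We now let the stimulus fix only the distribution of the spike count. For example, the rate may vary from trial to trial both when the stimulus is present and when it is absent. Our positive results hold for any stimulus $X$, while our counterexamples need only a yes-no stimulus.

Let $J\subset(0,\infty)$ be an open interval of mean vesicle counts. We say that **failures help on $J$** if the following holds. For every $R\ge1$ and $p\in(0,1]$, there are an $r\in(0,1)$ and a Poisson code such that $X$ is a fair bit, $\Lambda$ takes finitely many values, $p\Lambda$ and $rp\Lambda$ lie in $J$, and
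$$I(X;Y_{rp})>R\,I(X;Y_p).$$

**Theorem 2.** *For Gamma amplitudes of shape $k$:*

*(a) If $\sigma=0$ and $k\le2$, then $I(X;Y_p)$ is non-decreasing in $p$ for every code, Poisson or not.*

*(b) If $\sigma>0$ and $k\le1$, there is a finite $m_0=m_0(k,\sigma)$ such that $I(X;Y_{rp})\le I(X;Y_p)$ for all $r,p\in(0,1]$ and every Poisson code with $rp\Lambda\ge m_0$.*

*(c) If $\sigma>0$ and $k\le1$, failures help on $(0,m)$ for every $m>0$.*

*(d) If $\sigma>0$ and $1<k\le2$, failures help on every open interval.*

*(e) If $\sigma\ge0$ and $k>2$, failures help on $(m,\infty)$ for every $m>0$.*

The table summarizes when failures can increase the information carried by a Poisson code.

| | $CV_a\ge1$ | $1/\sqrt2\le CV_a<1$ | $0<CV_a<1/\sqrt2$ |
|---|---|---|---|
| $\sigma=0$ | never | never | above any baseline |
| $\sigma>0$ | only if low rates are used | in every range of rates | above any baseline |

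Part (e) is a case of a result that does not need the Gamma form. For a general amplitude law, define $\varphi$ and $\psi$ by the first expressions given for them in Section 2.

**Theorem 3.** *Let $\sigma\ge0$, and let the amplitude have any density on $(0,\infty)$ with $g(a)\le Ce^{-ca}$ for some $C,c>0$. Suppose that $\varphi'(i\theta)\ne0$ and $\mathrm{Re}\,\psi(i\theta)>0$ for some real $\theta$. Then failures help on $(m,\infty)$ for every $m>0$. Such a $\theta$ exists whenever $\Pr(a\le x)=o(x^2)$ as $x\downarrow0$, and whenever $CV_a<1/3$.*

We prove the two positive statements first.

**A second-moment criterion.** For a finite real combination $f=\sum c_iF_{s_i}$ with $s_i\ge0$, put $Kf=\sum c_iF_{u_r(s_i)}$. By (2), $Kf(Y_p)$ has the same mean as $f(Y_{rp})$ for every input. The next lemma rests on the $\chi^2$ characterization of the less noisy order (Makur and Polyanskiy, 2018).

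**Lemma 1.** *Suppose that $E[Kf(Y_p)^2]\le E[f(Y_{rp})^2]$ for all such $f$ and all input laws in a class closed under mixing. Then $I(X;Y_{rp})\le I(X;Y_p)$ whenever the laws of $N$ given $X$ belong to that class.*

*Proof.* Let $P,Q$ be two output laws. The functions $F_s$, $s\ge0$, span a dense subspace of $L^2(P+Q)$, by uniqueness of Laplace transforms. Hence
$$1+\chi^2(P\|Q)=\sup_f\{2E_Pf-E_Qf^2\},$$
with $f$ in that span. Replacing $f$ by $Kf$ shows that $\chi^2$ at release probability $p$ is at least as large as at $rp$. The elementary identity
$$D(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-x)P+xQ\big)\frac{dx}{x}$$
transfers this to relative entropy. Finally, $I(X;Y)=E\,D(P_{Y|X}\|P_Y)$. ∎

We call a kernel on $[0,\infty)^2$ *positive* if it is positive semidefinite. Sums, mixtures and products of positive kernels are positive. So are $\alpha(s)\alpha(t)$ for any real function $\alpha$, and $\Phi(s+t)$ when $\Phi$ is the Laplace transform of a positive measure on the line.

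**Lemma 2.** *For $k\le2$, the following kernel is positive:*
$$\kappa(s,t)=1-\varphi(s+t)+\varphi'(s+t)\,[\psi(s)+\psi(t)].$$

*Proof.* We have $\kappa=-\varphi'(s+t)[\psi(s+t)-\psi(s)-\psi(t)]$ and $\psi''(s)=(k+1)(1+s)^{k-1}$. With $U,U'$ independent and uniform on $[0,1]$, this gives
$$\kappa(s,t)=k(k+1)\,st\,(1+s+t)^{-k-1}\,E(1+Us+U't)^{k-1}. \tag{5}$$

If $k\le1$, then $(1+x)^{k-1}$ is a mixture of exponentials $e^{-vx}$. The last factor in (5) is then a mixture of the kernels $Ee^{-vUs}\,Ee^{-vUt}$, so every factor is positive.

If $1<k<2$, then $(1+x)^{k-1}=1+\int(1-e^{-vx})\,\nu(dv)$, where $\nu(dv)$ is a positive multiple of $v^{-k}e^{-v}dv$. Therefore
$$E(1+Us+U't)^{k-1}=E(1+U(s+t))^{k-1}+\int\mathrm{Cov}(e^{-vUs},e^{-vUt})\,\nu(dv).$$
For $k=2$ the same identity holds with $\nu=0$. The covariance term is a positive kernel. For the first term, put $x=s+t$ and note that
$$k(1+x)^{-k-1}E(1+Ux)^{k-1}=\frac{1-\varphi(x)}{x}\cdot\frac1{1+x}.$$
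This is the Laplace transform of the convolution of $T$ with an exponential density. Both contributions to (5) are thus positive. ∎

**Proof of Theorem 2(a).** Condition on $n$ vesicles being released at probability $p$. The less reliable synapse keeps each of them with probability $r$. The second moments of $f(Y_{rp})$ and $Kf(Y_p)$ are the quadratic forms of the kernels $A^n$ and $B^n$ respectively, where
$$A(s,t)=1-r+r\varphi(s+t),\qquad B(s,t)=\varphi(u_r(s)+u_r(t)).$$
By (1),
$$\frac{d}{d\rho}\,\frac{1-\varphi(u_\rho(s)+u_\rho(t))}{\rho}=-\frac{\kappa(u_\rho(s),u_\rho(t))}{\rho^2}.$$
Integrating gives
$$A-B=r\int_r^1\kappa(u_\rho(s),u_\rho(t))\,\rho^{-2}\,d\rho,$$
which is positive by Lemma 2. Since $B$ is positive, the binomial expansion shows that $A^n-B^n$ is positive. Lemma 1 applies. ∎

**Proof of Theorem 2(b).** Fix $m$ with $rm\ge m_0$, and for $r\le\rho\le1$ let
$$Q(\rho)=\Big\langle\Big(\sum c_iF_{u_\rho(s_i)}\Big)^2\Big\rangle_{\ell},\qquad \ell=rm/\rho\ge m_0 .$$
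By Lemma 1 it suffices to show that $Q(r)\le Q(1)$. By (1) and (3), $\rho Q'(\rho)$ is the quadratic form, at the points $u_\rho(s_i)$, of the kernel
$$\langle F_sF_t\rangle_\ell\,\big[\ell\kappa(s,t)+\sigma^2st\,(\eta(s)+\eta(t))\big],\qquad \eta(s)=\psi(s)/s .$$
The term containing $\kappa$ is positive.

For $k\le1$, the function $\psi'(s)=((k+1)(1+s)^k-1)/k$ is a Bernstein function, and hence so is $\eta(s)=E\psi'(Us)$. That is, $\eta(s)=1+\eta_1s+\int(1-e^{-sv})\Pi(dv)$ with $\eta_1\ge0$ and $\Pi\ge0$. It follows that
$$\eta(s)+\eta(t)=1+\eta(s+t)+\int(1-e^{-sv})(1-e^{-tv})\,\Pi(dv).$$
The integral is a positive kernel. In view of (3), it remains to show that, for all large $\ell$,
$$\Phi(x)=e^{\ell\varphi(x)+\sigma^2x^2/2}\,(1+\eta(x)),\qquad x\ge0,$$
is the two-sided Laplace transform of a non-negative function.

We take transforms in the variable $z=1+x$, which only multiplies that function by $e^y$. We have $\eta=z\,E(1-U+Uz)^{k-1}$. The expectation is completely monotone for $z>0$ and tends to $1/k$ as $z\downarrow0$. So it is the transform of a positive measure $\mu$ on $[0,\infty)$ of mass $1/k$. Put
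$$G_0(y)=e^y\gamma(y),\qquad G_n=G_0*\frac{y_+^{nk-1}}{\Gamma(nk)}\quad(n\ge1).$$
Then $\Phi$ is the transform of
$$\sum_{n\ge0}\frac{\ell^n}{n!}\,(G_n+\mu*G_n'). \tag{6}$$

On $y\le\sigma^2$ the function $G_0$ is increasing, so every term of (6) is non-negative there. Let $n_0=\lceil1/k\rceil$. For $n\ge n_0$ we have $G_n'\ge0$ everywhere. For each of the finitely many $n<n_0$, the function $G_n'$ is bounded, because $G_0'$ is bounded and integrable. Hence, on $y\ge\sigma^2$, the sum (6) is at least
$$\frac{\ell^{n_0}}{n_0!}\,G_{n_0}(\sigma^2)-C\sum_{n<n_0}\ell^n,$$
with $C=C(k,\sigma)$. This is positive for all $\ell$ beyond some $m_0(k,\sigma)$. ∎

**Constructing codes.** Given means $m_j>0$, real numbers $c_j$, and weights $\pi_j\ge0$ that are not all zero, put
$$V_\rho=\sum c_jP_{\rho m_j},\qquad W_\rho=\sum\pi_jP_{\rho m_j},\qquad \chi(\rho)=\int\Big(\frac{dV_\rho}{dW_\rho}\Big)^2dW_\rho .$$
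The sums are finite. The laws $P_m$, $m>0$, are mutually absolutely continuous.

**Lemma 3.** *If $\chi(r)>R\chi(1)$ with $R\ge1$, then some Poisson code with a fair bit $X$ and $p\Lambda\in\{m_j\}$ has $I(X;Y_{rp})>R\,I(X;Y_p)$.*

*Proof.* By monotone convergence, the inequality survives a small increase of all the weights. So assume that $\pi_j>0$ and, after scaling, that $\sum\pi_j=1$. Let $\bar c=\sum c_j$. Replacing $c_j$ by $c_j-\bar c\pi_j$ lowers both $\chi(r)$ and $\chi(1)$ by $\bar c^2$, which preserves the inequality.

Now give $m_j$ the probabilities $\pi_j\pm\epsilon c_j$ under the two values of $X$. Since $dV_\rho/dW_\rho$ is bounded, $I(X;Y_{\rho p})=\frac12\epsilon^2\chi(\rho)+O(\epsilon^4)$. Take $\epsilon$ small. ∎

**Lemma 4.** *Let $k\le2$ and $\sigma>0$, and fix $m>0$ and $r$. Suppose that $\chi(r)\le R\chi(1)$ whenever $W_1=P_m$ and the $m_j$ lie in a given neighborhood of $m$. If $f\in L^2(P_{rm})$ and $\tilde f\in L^2(P_m)$ satisfy $\langle\tilde f\rangle_\ell=\langle f\rangle_{r\ell}$ for all $\ell>0$, then*
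$$\langle|\tilde f|^2\rangle_m\le R\,\langle|f|^2\rangle_{rm}. \tag{7}$$

*Proof.* We may treat real and imaginary parts separately. By the Cauchy–Schwarz inequality,
$$\Big(\int\tilde f\,dV_1\Big)^2=\Big(\int f\,dV_r\Big)^2\le R\,\chi(1)\,\langle f^2\rangle_{rm}.$$
So it suffices to show that the ratios $dP_\ell/dP_m$, for $\ell$ near $m$, span a dense subspace of $L^2(P_m)$. They belong to this space because they are conditional expectations of Poisson likelihood ratios.

Let $h$ be orthogonal to all of them, and put $H(x)=Eh(x+\sigma Z)$. Since $h\in L^2(\gamma)$, the function $H$ is entire. Since $h\in L^2(g*\gamma)$, Jensen's inequality gives $H\in L^2(g)$. The power series $e^\ell\langle h\rangle_\ell$ vanishes on an interval, so
$$\int_0^\infty x^{nk}H(x)g(x)\,dx=0\qquad(n=0,1,2,\dots).$$

Because $k\le2$, the function $\xi\mapsto\int\cos(\xi x^{k/2})H(x)g(x)\,dx$ is analytic for $|\mathrm{Im}\,\xi|<1/2$. Its Taylor series at zero vanishes. By uniqueness of cosine transforms, $H=0$ on $(0,\infty)$, and hence everywhere. The Laplace transform of $h\gamma$ is therefore zero, so $h=0$. ∎

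By Lemmas 3 and 4, parts (c) and (d) will follow if (7) is violated for each $R$, at some $m$ and $r$ with $m,rm\in J$.

**Proof of Theorem 2(c).** Fix $r\in(0,1)$ and suppose that (7) holds for all small $m$. Taking $\tilde f=Kf$ and letting $m\to0$ in (3) gives $\langle(Kf)^2\rangle_0\le R\langle f^2\rangle_0$. Since $\langle yF_s\rangle_0=-\sigma^2s$, the Cauchy–Schwarz inequality yields
$$\sigma^2\Big(\sum c_iu_r(s_i)\Big)^2\le R\sum_{i,j}c_ic_je^{\sigma^2s_is_j}.$$
Apply this to finite differences converging to the $n$th derivative at zero. We obtain $\sigma^2u_r^{(n)}(0)^2\le R\,n!\,\sigma^{2n}$, so $u_r$ is entire. But by (1), $u_r'$ has a pole if $k=1$, and $u_r''$ is unbounded as $s\downarrow-1$ if $k<1$. ∎

**Proof of Theorem 2(d).** Fix $m\in J$, let $\theta\to\infty$, and put $r=1-\theta^{-k-3/2}$. Define $u=u_r(i\theta)$ by (1), with principal branches. Expanding,
$$u=i\theta-(1-r)\psi(i\theta)+O(\theta^{-2})=i\theta-\big(i^{k+1}/k+o(1)\big)\theta^{-1/2}.$$
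In particular $\mathrm{Re}\,u\to0$. For large $\theta$ we still have $1-\varphi(u)=r(1-\varphi(i\theta))$, so $f=F_{i\theta}$ and $\tilde f=F_u$ satisfy the conditions placed on them in Lemma 4. By (3) with $t=\bar s$,
$$\log\frac{\langle|\tilde f|^2\rangle_m}{\langle|f|^2\rangle_{rm}}=\sigma^2(|u|^2-\theta^2)+o(1)=\Big(-\frac{2\sigma^2}{k}\cos\frac{k\pi}2+o(1)\Big)\sqrt\theta .$$
For $1<k\le2$ the cosine is negative, so (7) fails for large $\theta$. ∎

**Proof of Theorem 3.** We let the rate fluctuate mainly between two large values. The signal is placed in the deep valley between the two resulting peaks of the output density.

Let $b=\mathrm{Re}\,\psi(i\theta)>0$. Since $\psi(0)=0$, we can choose $\beta\in(0,c/2)$ with $\psi(\pm\beta)\le b$. Choose $\tau$ with $e^{\tau b}>R$. Let $\epsilon\in(0,\beta/4)$ be a small constant, fixed in Step 3, which depends only on $g$ and $\beta$.

*Step 1: a limiting problem.* We claim that there are finitely many $s_j\in(-\epsilon,\epsilon)$ and real $c_j$ such that
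$$\int\frac{\big(\sum c_je^{\tau\psi(s_j)+s_jy}\big)^2}{e^{\tau\psi(\beta)+\beta y}+e^{\tau\psi(-\beta)-\beta y}}\,dy>R\int\frac{\big(\sum c_je^{s_jy}\big)^2}{e^{\beta y}+e^{-\beta y}}\,dy . \tag{8}$$

Suppose not. Then the rule $\mathcal Me^{sy}=e^{\tau\psi(s)}e^{sy}$, for $s\in(-\epsilon,\epsilon)$, extends to a bounded operator on $L^2(dy/\cosh\beta y)$ with $\|\mathcal M\|^2\le Re^{\tau b}$.

The map $s\mapsto e^{sy}$ is analytic from the strip $|\mathrm{Re}\,s|<\beta/2$ into this space. By analytic continuation, the rule holds throughout the strip, apart from the isolated zeros of $\varphi'$. At $s=i\theta$ it gives $e^{2\tau b}\le\|\mathcal M\|^2\le Re^{\tau b}$. This contradicts the choice of $\tau$.

*Step 2: local densities.* For $|s|\le\beta$, let $\mathcal L_m(s)=\exp\{m(\varphi(s)-1)+\sigma^2s^2/2\}$. Let $q_{m,s}$ be the density on $(0,\infty)$ of the tilted law $e^{-sx}P_m(dx)/\mathcal L_m(s)$. As $m\to\infty$,
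$$\sqrt{2\pi m\varphi''(s)}\;q_{m,s}(x)-\exp\Big\{-\frac{(x+m\varphi'(s))^2}{2m\varphi''(s)}\Big\}\longrightarrow0, \tag{9}$$
uniformly in $x>0$ and $|s|\le\beta$.

This is the local central limit theorem, and the usual Fourier proof applies. The terms with zero or one vesicle have exponentially small densities on $(0,\infty)$. At frequency $\xi$, the transform of the remaining terms is bounded by
$$m^2|\varphi(s+i\xi)|^2\exp\{-m(\varphi(s)-|\varphi(s+i\xi)|)\}.$$
Outside any neighborhood of $\xi=0$, its integral is exponentially small, uniformly in $s$, by the Plancherel and Riemann–Lebesgue theorems. Taylor expansion near $\xi=0$ then gives (9).

For large $L$, put
$$m_s=\frac{L}{-\varphi'(s)},\qquad A_s=\frac{\sqrt{2\pi m_s\varphi''(s)}}{e^{sL}\,\mathcal L_{m_s}(s)},\qquad r=1-\frac\tau L .$$
By (9), the density of $A_sP_{m_s}$ at $L+y$ tends to $e^{sy}$ as $L\to\infty$. For large $L$ it is at most $2e^{sy}$ on $y>-L$. Since $\mathcal L_{rm_s}(s)/\mathcal L_{m_s}(s)=e^{\tau\psi(s)}$, the density of $A_sP_{rm_s}$ at $L+y$ tends to $e^{\tau\psi(s)+sy}$. Take
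$$V_1=\sum c_jA_{s_j}P_{m_{s_j}},\qquad W_1=A_\beta P_{m_\beta}+A_{-\beta}P_{m_{-\beta}}+\frac1L\sum A_{s_j}P_{m_{s_j}} .$$
By Fatou's lemma, $\liminf\chi(r)$ is at least the left side of (8).

*Step 3: convergence of $\chi(1)$.* There is a $\delta\in(0,1)$, depending only on $g$ and $\beta$, with the following property. For each $0\le y\le\delta L$, some $s\in[\beta/2,\beta]$ solves $-m_\beta\varphi'(s)=L+y$. By (9), the density of $P_{m_\beta}$ at $L+y$ is then at least a constant times
$$L^{-1/2}\,e^{sy}\exp\{sL+m_\beta(\varphi(s)-1)\}.$$
The expression in braces is convex in $s$ and is smallest at $s=\beta$. Hence the density of $W_1$ at $L+y$ is at least a constant times $e^{\beta|y|/2}$.

After shrinking $\delta$, the same argument with $-\beta$ gives this bound for $-\delta L\le y\le0$. On $|y|\le\delta L$, the integrand of $\chi(1)$ is therefore $O(e^{(2\epsilon-\beta/2)|y|})$. By dominated convergence, this range contributes the integral on the right of (8) in the limit.

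Outside this range we use $|dV_1/dW_1|\le L\max|c_j|$. The contribution to $\chi(1)$ is at most a constant times
$$L\sum_jA_{s_j}P_{m_{s_j}}(|Y-L|>\delta L).$$
Chernoff's bound gives $P_{m_s}(|Y-L|>\delta L)=O(e^{-\alpha L})$ for all small $|s|$, where $\alpha>0$ depends only on $g$ and $\delta$. Also $A_s=O(\sqrt L\,e^{L(\psi(s)-s)})$. Choose $\epsilon$ so small that, for $|s|\le\epsilon$, the Chernoff bound applies and $\psi(s)-s<\alpha/2$. The outside contribution then tends to zero.

Thus $\chi(r)>R\chi(1)$ for large $L$. All the means tend to infinity with $L$, and Lemma 3 supplies the code.

*Step 4: the two sufficient conditions.* Suppose that no suitable $\theta$ exists. Then, for $\theta>0$,
$$\frac{d}{d\theta}\arg(1-\varphi(i\theta))=\mathrm{Re}\,\frac{-\varphi'(i\theta)}{1-\varphi(i\theta)}\le0 .$$
The argument lies in $(-\pi/2,\pi/2)$ and tends to zero as $\theta\to\infty$, so it is non-negative. This means that
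$$E\sin(\theta a)\ge0\quad\text{for all }\theta>0. \tag{10}$$

Now $E\sin(\theta a)=\theta\int_0^\infty\cos(\theta x)T(x)\,dx$. So the continuous, integrable function $T(|x|)$ has a non-negative Fourier transform, and is therefore a characteristic function. If $1-T(x)=o(x^2)$, the corresponding law has zero second moment. Then $T\equiv1$, which is impossible.

For the second condition, take $\theta=3\pi/(2Ea)$. For all real $x$ we have $\cos x\ge(\pi^2/4-x^2)/\pi$. For $|x|\le\pi$ this is a tangent bound for the convex function $v\mapsto\cos\sqrt v$, and for $|x|>\pi$ the right side is below $-1$. Therefore
$$E\sin(\theta a)=-E\cos(\theta(a-Ea))\le-\frac\pi4\,(1-9\,CV_a^2).$$
This contradicts (10) if $CV_a<1/3$. ∎

A Gamma law has $\Pr(a\le x)=O(x^k)$, so **Theorem 2(e)** follows.

**Repeated windows.** The gain in a single window may be minute, but it accumulates. The following is the wiretap construction of Csiszár and Körner (1978), with a leakage bound of the type used by Hayashi (2006).

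**Corollary.** *Whenever failures help, there are release probabilities $rp<p$ and randomized block codes of positive rate, over repeated independent windows, with two properties. The output of the less reliable synapse determines the message with vanishing error probability. The total information about the message at the more reliable synapse tends to zero.*

*Proof.* Take a code with $I(X;Y_{rp})>I(X;Y_p)$. Choose $R_0>0$ and $R_1>I(X;Y_p)$ with $R_0+R_1<I(X;Y_{rp})$. Give each of $e^{nR_0}$ messages $e^{nR_1}$ independent random binary words of length $n$. Send one of the message's words, chosen at random, as the sequence of stimuli.

Shannon's random coding theorem gives vanishing error at $rp$. By Jensen's inequality, the mean information at $p$ is at most $E\log(1+e^{\imath_n-nR_1})$. Here $\imath_n$ is a sum of $n$ independent information densities, each of mean $I(X;Y_p)$ and each at most $\log2$. Using $\log(1+x)\le x^\alpha/\alpha$ with small $\alpha>0$ shows that this tends to zero. By Markov's inequality, some sequence of codebooks has both properties. ∎

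## 5 Conclusions

Linear estimation compresses release probability and quantal variability into one noise factor, which always favors the more reliable synapse. For the summed response with Gamma amplitudes, this ranking is correct when the signal is the Poisson rate itself. For general codes without noise, it is correct exactly when $CV_a\ge1/\sqrt2$. With noise, it is correct for all Poisson codes above some baseline exactly when $CV_a\ge1$. Within the Gamma family it is thus *high* quantal variability that guarantees a benefit from reliability. At $CV_a=0.6$, a neuron contacting two targets could in principle send a message that can be read only from the summed responses of the less reliable contact.

The codes that reverse the ranking are finely tuned, and we have no useful lower bound on their absolute gain. We do not suggest that neurons use them. Two questions remain open. The first is the largest $CV_a$ below which failures help, without noise, for every amplitude density allowed in Theorem 3. Our results place it between $1/3$ and $1/\sqrt2$. The second is whether similar thresholds govern the full voltage trace produced by asynchronous spikes.

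### References

Atar, R. and Weissman, T. (2012) "Mutual information, relative entropy, and estimation in the Poisson channel," *IEEE Trans. Inform. Theory* **58**; arXiv:1101.0302.

Csiszár, I. and Körner, J. (1978) "Broadcast channels with confidential messages," *IEEE Trans. Inform. Theory* **24:** 339–348.

Gatys, L.A., Ecker, A.S., Tchumatchenko, T. and Bethge, M. (2015) "Synaptic unreliability facilitates information transmission in balanced cortical populations," *Phys. Rev. E* **91:** 062707.

Goldman, M.S. (2004) "Enhancement of information transmission efficiency by synaptic failures," *Neural Computation* **16:** 1137–1162.

Hayashi, M. (2006) "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inform. Theory* **52:** 1562–1575.

Jiao, J., Venkat, K. and Weissman, T. (2017) "Relations between information and estimation in discrete-time Lévy channels," *IEEE Trans. Inform. Theory* **63**; arXiv:1404.6812.

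Karlin, S. (1968) *Total Positivity.* Stanford: Stanford University Press.

Kim, H., Nachman, B. and El Gamal, A. (2016) "Superposition coding is almost always optimal for the Poisson broadcast channel," *IEEE Trans. Inform. Theory* **62**; arXiv:1508.04228.

Körner, J. and Marton, K. (1977) "Comparison of two noisy channels," In: *Topics in Information Theory,* pp. 411–423. Amsterdam: North-Holland.

Lehmann, E.L. (1988) "Comparing location experiments," *Ann. Statist.* **16:** 521–533.

Levy, W.B. and Baxter, R.A. (2002) "Energy-efficient neuronal computation via quantal synaptic failures," *J. Neurosci.* **22:** 4746–4755.

Makur, A. and Polyanskiy, Y. (2018) "Comparison of channels: criteria for domination by a symmetric channel," *IEEE Trans. Inform. Theory* **64**; arXiv:1609.06877.

Manwani, A. and Koch, C. (1998) "Synaptic transmission: an information-theoretic perspective," *Advances in Neural Information Processing Systems* **10:** 201–207; arXiv:q-bio/0309030.

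Manwani, A. and Koch, C. (2001) "Detecting and estimating signals over noisy and unreliable synapses: information-theoretic analysis," *Neural Computation* **13:** 1–33.
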